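\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib,enumerate}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rp}{\mathcal{R}^{+}}
\newcommand{\Sp}{\mathcal{S}^{+}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{One Equality Beyond Edge Regularity:\\
Graphical Gaussian Likelihoods with $2^{\Theta(p^2)}$ Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RCOR models are graphical Gaussian models with equalities between partial correlations. \citet{gehrmann} developed a search in the lattice of models with edge regular colourings, all of which have a unimodal likelihood. We show that one further equality can be as harmful as any number of them. An edge regular model on $p$ variables with one additional equality can have $2^{cp^2}$ likelihood modes, whereas no RCOR model has more than $5^{2p^2}$ for a positive definite sample covariance matrix. An uncoloured graphical model with one such equality can have $2^{cp^2/\log^2p}$ modes, and the deviance of such models is NP-hard to approximate. The examples are ill-conditioned, but the modes occur for data drawn from the model, at every sample size $n\geq p$. The single equality may be replaced by any fixed colouring which is not edge regular. Hence the edge regular colourings form the largest class with unimodal RCOR likelihoods that contains the uncoloured graphs and is closed under meets and the addition of unrestricted variables.\\

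\noindent\emph{Keywords:} Coloured graph; Covariance selection; Curved exponential family; Model selection; Multimodality; Partial correlation
\end{abstract}

\section{Introduction}

A graphical Gaussian model restricts some entries of a concentration matrix to be zero. \citet{hl} reduced the number of parameters further by adding equalities, either between concentrations (RCON models) or between partial correlations (RCOR models), and recorded them by colouring the graph. RCON models have a concave log-likelihood. RCOR models are invariant under rescaling of each vertex colour class, but in general they are curved exponential families. The two types coincide exactly when the colouring is \emph{edge regular}.

\citet{gehrmann} showed that the RCOR models, and several classes within them, form lattices, so that the procedure of \citet{eh} can be used to search them. She worked out the search for edge regular colourings. Every step of a search requires a model to be fitted, and she pointed out that the maximum likelihood estimate in a general RCOR model need not be unique. Later search methods, such as those of \citet{graczyk} and \citet{roverato}, stay within RCON models. This article asks how far one can go beyond edge regularity while keeping the likelihood manageable. A natural first step would be to allow a bounded number of other equalities, as the likelihood then becomes concave once a bounded number of parameters is fixed.

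Several local maxima are known to occur in other Gaussian models, including seemingly unrelated regressions \citep{drton} and linear covariance models \citep{zwiernik,stz}. Closest to our setting, \citet{bogdan} give an example with two optima for a likelihood with a penalty on the partial correlations. We know of no published lower bound on the number of modes of an RCOR likelihood.

Our main result is that the first step beyond edge regularity already produces the worst possible order of growth. We fix any coloured graph $\cH$ which is not edge regular, for example a single equality between two partial correlations. By adding vertices and edge regular colour classes to $\cH$ we obtain, for all large $p$, a model on $p$ variables whose likelihood can have $2^{cp^2}$ modes, where $c>0$ depends only on $\cH$ (Theorem~\ref{thm:modes}). This is optimal apart from the value of $c$, even among all RCOR models (Proposition~\ref{prop:upper}). If the added vertices and edges must be uncoloured, we obtain $2^{cp^2/\log^2p}$ modes. In both cases the data can be taken to be a sample, of any size $n\geq p$, from a suitable ill-conditioned distribution in the model. With uncoloured additions and unrestricted positive definite data, the deviance is moreover NP-hard to approximate within any polynomial factor (Theorem~\ref{thm:hard}). It follows that the edge regular class is maximal in the sense stated in the abstract (Corollary~\ref{cor:max}).

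The proofs have three parts. Near a singular matrix, missing edges can impose systems of linear matrix inequalities. A colouring which is not edge regular supplies one non-convex equation, $y=x^2$. Finally, this one equation forces matrix inequalities of order $O(m)$ to carry out $m^2$ successive squarings, each of which doubles the number of modes.

Some ingredients come from elsewhere. Hardness caused by one non-convex quadratic term goes back to \citet{pv} and \citet{matsui}, and the linear inequalities in Section~\ref{sec:dev} are adapted from the latter. Repeated doubling is used by \citet{fsp} to describe a polygon with $2^m$ vertices by matrix inequalities of order $O(m)$. To reach the exponent $m^2$ we place the squarings along arithmetic progressions in one matrix product, an arrangement due to \citet{strassen}, and control them with matrix versions of the moment conditions of \citet{lasserre}.

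\section{Preliminaries and Notation}

\subsection{Notation}

We write $\Sp$ for the symmetric positive definite matrices of the relevant order, and $X\succeq0$ when $X$ is symmetric positive semidefinite. The Frobenius and operator norms are $\|X\|$ and $\|X\|_{\op}$, and $|v|$ is the Euclidean norm of a vector. A position in a matrix is called a \emph{cell}. The block diagonal matrix with blocks $X$ and $X'$ is $X\oplus X'$, and $[m]=\{1,\ldots,m\}$.

\subsection{Graph Colouring and RCOR Models}

A \emph{coloured graph} $\cG$ is a graph on a set $V$ of $p$ vertices, with partitions of its vertices and of its edges into \emph{colour classes}. Classes of size one are \emph{atomic}, and $\cG$ is \emph{uncoloured} if all its classes are atomic. For a vertex class $u$ let $T^u$ be its diagonal indicator matrix, and for an edge class $u$ let $T^u$ be its adjacency matrix.

For $K=(k_{\alpha\beta})\in\Sp$ put $c_{\alpha\beta}(K)=k_{\alpha\beta}/\sqrt{k_{\alpha\alpha}k_{\beta\beta}}$. These \emph{scaled entries} are the negative partial correlations. The \emph{RCOR model} of $\cG$ consists of the distributions $\mathcal N(0,K^{-1})$ with $K\in\Rp(\cG)$. Here $\Rp(\cG)$ is the set of $K\in\Sp$ which vanish on missing edges, have constant diagonal on each vertex class, and have constant scaled entries on each edge class. It is a cone, relatively closed in $\Sp$. The RCON model is defined in the same way with entries in place of scaled entries.

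We call an edge class \emph{edge regular} if all its edges join the same pair of vertex classes, and $\cG$ is edge regular if all its edge classes are. In that case equalities of scaled entries are equalities of entries, so $\Rp(\cG)$ is convex. A colouring is \emph{vertex regular} if any two vertices of the same colour have, in each edge class, the same number of neighbours of each colour. This holds trivially when all vertex classes are atomic.

\begin{definition}
Let $\cH$ be a coloured graph on $W\subseteq V$. Then $\cG$ is an \emph{extension} of $\cH$ if the two graphs have the same edges inside $W$, every colour class of $\cH$ is a colour class of $\cG$, and all other edge classes of $\cG$ are edge regular. The extension is \emph{plain} if all other vertex and edge classes are atomic.
\end{definition}

\begin{example}\label{ex:h0}
Let $\cH_0$ have atomic vertices $1,2,3$ and the single edge class $\{12,13\}$. An extension of $\cH_0$ represents an edge regular model with the one additional constraint $c_{12}=c_{13}$. A plain extension represents an ordinary graphical Gaussian model with this constraint.
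\end{example}

\subsection{Modes of the Likelihood}

Let $S=n^{-1}\sum_iY^i(Y^i)^T$ be the sample covariance matrix. We assume throughout that $S\in\Sp$. Up to an additive constant the log-likelihood is $-\frac n2D(S,K)$, where
\[
D(S,K)=\tr(SK)-\log\det(SK)-p .
\]
Since $D$ is the sum of $\lambda-\log\lambda-1$ over the eigenvalues $\lambda$ of $SK$,
\begin{equation}\label{eq:eig}
D(S,K)\leq b\quad\Longrightarrow\quad e^{-b-1}\leq\lambda\leq2b+2\ \text{ for every such }\lambda .
\end{equation}
The likelihood regions $\{K\in\Rp(\cG):D(S,K)\leq b\}$ are therefore compact.

\begin{definition}
The likelihood has \emph{at least $k$ modes} if some likelihood region is a union of $k$ disjoint non-empty compact sets. It is \emph{unimodal} if it does not have at least two modes.
\end{definition}

A minimiser of $D$ on any one of the $k$ sets is a local maximum of the likelihood on the model. Thus $k$ modes give at least $k$ local maxima.

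\begin{proposition}\label{prop:upper}
The likelihood of an RCOR model on $p$ variables has at most $5^{2p^2}$ modes. If the colouring is edge regular, it is unimodal.
\end{proposition}

\begin{proof}
In the edge regular case the likelihood regions are convex. In general write $K=ACA$, where $A=\sum\eta_uT^u$ is summed over the vertex classes and $C=I+\sum\tau_uT^u$ over the edge classes. The parameters range over the open set on which $\eta>0$ and $C\in\Sp$. With an auxiliary matrix $\Omega$, the stationary points of $D$ are the solutions in this set of $C\Omega=I$ and
\[
\eta_u\tr(ST^uCA)=|u|\quad(u\text{ a vertex class}),\qquad
\tr\{T^u(ASA-\Omega)\}=0\quad(u\text{ an edge class}).
\]
By \citet{milnor}, equations of degree at most $d$ in $r$ real unknowns define a set with at most $d(2d-1)^{r-1}$ connected components. Here $d=3$ and $r\leq2p^2$. No $\eta_u$ vanishes on the solution set, nor does $\det C$, so the stationary points form a union of its components. Each component is connected by piecewise smooth paths, so $D$ is constant on it. If a likelihood region is split into $k$ disjoint compact sets, each of them contains a stationary point and hence its whole component. Thus $k\leq5^{2p^2}$.
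\end{proof}

\section{Representing Convex Constraints by Graphs}

\subsection{Nearly Singular Concentration Matrices}

A \emph{framed graph} is a coloured graph $\cG$ with a partition $V=F\cup Q$ and a real $Q\times F$ matrix $U$. We require that every vertex in $Q$ is adjacent to every vertex in $F$, and that the vertices in $Q$ and the edges meeting $Q$ are atomic. Let $\cG_F$ be the coloured graph induced on $F$. The \emph{limit set} of the framed graph is
\[
\Lambda=\{\Theta\in\Rp(\cG_F):(U\Theta U^T)_{\alpha\beta}=0\text{ for all missing edges }\alpha\beta\text{ inside }Q\}.
\]
To relate $\Lambda$ to the model, we put, for $\varepsilon>0$,
\[
\Psi_\varepsilon=\begin{pmatrix}I&0\\U&\varepsilon I\end{pmatrix},\qquad
\tilde K=\begin{pmatrix}\Theta&E^T\\E&E'\end{pmatrix},\qquad
K=\Psi_\varepsilon\tilde K\Psi_\varepsilon^T,\qquad
S=\Psi_\varepsilon^{-T}\tilde S\Psi_\varepsilon^{-1}.
\]
Then $D(S,K)=D(\tilde S,\tilde K)$ and
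\begin{equation}\label{eq:blocks}
K_{FF}=\Theta,\qquad K_{QQ}=U\Theta U^T+\varepsilon(UE^T+EU^T)+\varepsilon^2E'.
\end{equation}
In particular,
\begin{equation}\label{eq:lift}
\Psi_\varepsilon(\Theta\oplus I)\Psi_\varepsilon^T\in\Rp(\cG)\qquad\text{for all }\Theta\in\Lambda\text{ and }\varepsilon>0 .
\end{equation}

\begin{proposition}\label{prop:limit}
Let $\xi$ be a continuous real function on the positive definite $F\times F$ matrices. Suppose that $x_0<x_1<\cdots<x_{2k}$, and that $x_j\in\xi(\Lambda)$ exactly when $j$ is even. Then for every $\delta>0$ there is $K^*\in\Rp(\cG)$ with the following property. For independent observations from $\mathcal N(0,(K^*)^{-1})$, with probability at least $1-\delta$, the likelihood has at least $k+1$ modes at every sample size $n\geq p$.
\end{proposition}

\begin{proof}
For even $j$ choose $\Theta_j\in\Lambda$ with $\xi(\Theta_j)=x_j$. Let $\tilde Y^1,\tilde Y^2,\ldots$ be independent centred Gaussian vectors with concentration matrix $\Theta_0\oplus I$. Almost surely their sample covariance matrices $\tilde S_n$, $n\geq p$, lie in $\Sp$ and converge in $\Sp$. Hence some compact set $\mathcal A\subset\Sp$ contains all of them with probability at least $1-\delta$.

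Let $b$ be the maximum of $D(\tilde S,\Theta_j\oplus I)$ over $\tilde S\in\mathcal A$ and even $j$. By \eqref{eq:eig}, a compact set $\mathcal K\subset\Sp$ contains every $\tilde K$ which satisfies $D(\tilde S,\tilde K)\leq b$ for some $\tilde S\in\mathcal A$. None of these choices depends on $\varepsilon$.

If $\varepsilon$ is small, no $\tilde K\in\mathcal K$ with $\Psi_\varepsilon\tilde K\Psi_\varepsilon^T\in\Rp(\cG)$ has $\xi(\tilde K_{FF})=x_j$ for an odd $j$. Otherwise we could pass to a convergent subsequence as $\varepsilon\to0$, and by \eqref{eq:blocks} the $F\times F$ block of its limit would be a point of $\Lambda$ with $\xi=x_j$.

Fix such an $\varepsilon$ and put $K^*=\Psi_\varepsilon(\Theta_0\oplus I)\Psi_\varepsilon^T$. The vectors $Y^i=\Psi_\varepsilon^{-T}\tilde Y^i$ have concentration matrix $K^*$. Whenever $\tilde S_n\in\mathcal A$, the function $K\mapsto\xi(K_{FF})$ omits the $k$ values $x_1,x_3,\ldots,x_{2k-1}$ on the likelihood region of level $b$. These values split the region into $k+1$ compact sets, which are non-empty by \eqref{eq:lift} and the choice of $b$.
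\end{proof}

\subsection{Matrix Systems}

A \emph{matrix system} consists of unknown real matrices and constraints of three types:
\begin{enumerate}[(i)]
\item a matrix $A_0+\sum_kA_kX_kB_k$ vanishes on a given set of cells, where each $X_k$ is an unknown or its transpose and the other matrices are constant;
\item an unknown is symmetric and positive definite;
\item a square unknown is obtained from another one by a given permutation of the cells.
\end{enumerate}
Its \emph{length} is the total number of unknowns, constraints and terms. It has \emph{width} $q$ if no matrix in it has more than $q$ rows or columns.

Traces can be used at a bounded cost in length. Indeed $\tr(AX)=\mathbf 1^TX'\mathbf 1$, where the unknown $X'$ agrees with $AX$ on the diagonal and vanishes elsewhere. A strict linear matrix inequality is expressed by equating its left side with a positive definite unknown.

A system of bounded length may contain on the order of $q^2$ scalar equations. The next result represents it with far fewer vertices than that.

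\begin{proposition}\label{prop:sim}
Let $\cH$ be a coloured graph on $W$. Consider a matrix system of length $\ell$ and width $q\geq2$, with an unknown $X_*$ indexed by $W\times W$. There is a framed graph $\cG$ with $W\subseteq F$ such that
\begin{equation}\label{eq:sim}
\{\Theta_{WW}:\Theta\in\Lambda\}=\{zX_*:z>0,\ X_*\in\Rp(\cH),\ X_*\text{ occurs in a solution}\}.
\end{equation}
It can be chosen to have any one of the following properties:
\begin{enumerate}[(a)]
\item it is an extension of $\cH$ with $O(\ell q)$ vertices;
\item it is a plain extension of $\cH$ with $O(\ell q\log q)$ vertices;
\item it has $O(\ell q)$ vertices, and its vertex classes other than those of $\cH$ are atomic.
\end{enumerate}
\end{proposition}

\begin{proof}
We first remove the constant terms. Add a positive definite unknown of order $q$ which is diagonal and commutes with the cyclic shift, and thus equals $zI$ with $z>0$. Use it to replace each constant term $A_0$ by $zA_0$. The new solutions are the positive multiples of the old ones.

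The set $F$ will be a union of \emph{blocks} with no edges between them, so that $\Theta=\bigoplus_r\Theta_r$. One block is $W$ and carries $\cH$. The others are complete graphs, uncoloured unless stated otherwise. Each unknown $X$, of size $a\times a'$ say, receives a block of $a+a'$ vertices, its \emph{register}, and is identified with the upper right $a\times a'$ corner of that block. This does not restrict $X$, because $\left(\begin{smallmatrix}tI&X\\X^T&tI\end{smallmatrix}\right)$ is positive definite for $t>\|X\|_{\op}$. For a constraint of type (ii) we equate $X$ with the whole matrix of a new block. We also equate $X_*$ with $\Theta_{WW}$.

These equations, and the constraints of type (i), all state that a matrix $\sum_kA_k\Theta_{r_k}B_k$ vanishes on a set of cells. We may assume that the blocks $r_k$ in each equation are distinct. To achieve this, give each term a new block $r'$ and add the equation $\Theta_{r'}-\Theta_{r_k}=0$, in which the blocks are distinct.

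For each equation, add to $Q$ a vertex $\alpha_i$ for every row $i$ and a vertex $\beta_j$ for every column $j$. On block $r_k$, row $\alpha_i$ of $U$ is the $i$th row of $A_k$, and row $\beta_j$ of $U$ is the transposed $j$th column of $B_k$. On the remaining blocks these rows are zero. As $\Theta$ is block diagonal and the $r_k$ are distinct,
\[
(U\Theta U^T)_{\alpha_i\beta_j}=\Bigl(\sum_kA_k\Theta_{r_k}B_k\Bigr)_{ij}.
\]
We omit the edge $\alpha_i\beta_j$ when the cell $(i,j)$ is required to vanish, and join all other pairs in $Q$. Each block and each equation costs $O(q)$ vertices. In the absence of type (iii), this gives a plain extension with $O(\ell q)$ vertices which satisfies \eqref{eq:sim}.

Now suppose that $X'$ is to be obtained from $X$ by a permutation $\pi$ of the cells.

(a) Copy $X$ and $X'$ into two new registers $r,r'$, and let all vertices of these registers form one colour class. For each cell $\omega$, let the edge holding $\omega$ in $r$ and the edge holding $\pi(\omega)$ in $r'$ form an edge class. These classes are edge regular. They impose exactly the required equalities, since the common diagonal entry can be arbitrarily large.

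(c) Use the same edge classes but leave the vertices atomic. Require instead that $\Theta_r-\Theta_{r'}$ and $\Theta_r-J\Theta_rJ^T$ vanish on the diagonal, where $J$ is the cyclic shift. These are equations of the form treated above, and on $\Lambda$ they make the diagonal of the two registers constant.

(b) Pad $X$ and $X'$ with zeros to order $2^h\leq2q$, and index the cells by $\{0,1\}^{2h}$. Every permutation of $\{0,1\}^{2h}$ is a product of $4h-1$ permutations, each of which leaves all but one prescribed coordinate unchanged \citep{benes}. Such a factor turns a matrix $Z$ into one which agrees with $Z$ on a given set of cells and with $JZ$, or $ZJ$, on the others, where $J$ is now the permutation matrix that flips this coordinate. So a constraint of type (iii) can be replaced by $O(\log q)$ unknowns and constraints of type (i).
\end{proof}

\section{Models Represented by Colourings that are not Edge Regular}

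\subsection{A Parabola in the Model}

The following lemma is the only place where we use the failure of edge regularity.

\begin{lemma}\label{lem:parabola}
Let $\cH$ be a coloured graph on $W$ which is not edge regular. There are an affine map $\Gamma:[-1,1]^2\to\Sp$ with rational coefficients, two equally coloured edges $e,f$, a constant $\gamma>0$ and a continuous function $\xi$ on $\Sp$ such that, for $|x|,|y|\leq1$ and $z>0$,
\[
\Gamma(x,x^2)\in\Rp(\cH),\qquad
|c_e(\Gamma(x,y))-c_f(\Gamma(x,y))|\geq\gamma|y-x^2|,\qquad
\xi(z\Gamma(x,y))=x .
\]
In particular, $\Gamma(x,y)\in\Rp(\cH)$ if and only if $y=x^2$.
\end{lemma}

\begin{proof}
There are a vertex class $u$ and an edge class $u'$ whose edges do not all have the same number of endpoints in $u$. Then $u\neq W$. Write $T^{u'}=T_0+T_1+T_2$, where $T_i$ collects the edges with $i$ endpoints in $u$. At least two of the three terms are non-zero.

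If $T_1\neq0$, put $\tau=1/|W|$ and
\[
\Gamma'(x,y)=I+(2x+y)T^u+\tau\{T_0+(1+x)T_1+(1+2x+y)T_2\}.
\]
The scaled entries are $\tau$ on $T_0$ and $T_2$, and $\tau(1+x)/\sqrt{1+2x+y}$ on $T_1$. If $T_1=0$, put
\[
\Gamma'(x,y)=I+xT^u+xT_0+(x+y)T_2 .
\]
The scaled entries are $x$ on $T_0$ and $(x+y)/(1+x)$ on $T_2$.

In both cases $\Gamma'$ is positive definite near the origin. There the difference of the two values is $y-x^2$ times a continuous non-vanishing function, and all other constraints of $\cH$ hold identically. Take $\Gamma(x,y)=\Gamma'(hx,h^2y)$ for a small rational $h>0$. To obtain $\xi$, divide an entry on $T_1$ in the first case, or on $T_0$ in the second, by a diagonal entry outside $u$. At $z\Gamma(x,y)$ this ratio is a non-constant affine function of $x$ alone.
\end{proof}

It remains to find a small matrix system whose feasible points $(x,y)$ meet the parabola in many separate pieces.

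\subsection{Repeated Squaring in One Matrix Product}

Let $m\geq2$ and $N=m^2$. Number the pairs $(d,s)\in[m]^2$ by $t=0,\ldots,N-1$ in lexicographic order, so that a larger $d$ means a larger $t$. We use matrices of order $9m$, indexed by $\{1,2,3\}\times\{1-m,\ldots,2m\}$. To the pair numbered $t$ we attach the indices
\[
i_t=(1,s-d),\qquad j_t=(2,s),\qquad k_t=(3,s+d).
\]
Any two of them determine $t$. We write $M[t]$ for the entry of a matrix $M$ in the cell $(i_t,k_t)$.

For $v=(v_0,\ldots,v_{N-1})$, let $X(v)$ be the symmetric matrix with $v_t$ in the cells $(i_t,j_t)$ and $(j_t,k_t)$ and their transposes, and zeros elsewhere. Then $\|X(v)\|=2|v|$ and
\begin{equation}\label{eq:square}
X(v)^2[t]=v_t^2+\bigl(\text{a sum of products }v_av_{a'}\text{ with }\max(a,a')>t\bigr).
\end{equation}
Indeed, a term of $X(v)^2[t]$ passes through an index $(2,s')$, and its two factors belong to the pairs $(d+s'-s,s')$ and $(d-s'+s,s')$. For $s'\neq s$ one of these has first coordinate greater than $d$.

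For constants $g_0,\ldots,g_{N-1}$ consider the equations
\begin{equation}\label{eq:chain}
v_0=x,\qquad v_{t+1}=X(v)^2[t]-g_t\quad(0\leq t\leq N-2).
\end{equation}

\begin{lemma}\label{lem:osc}
There are constants $g_t$ and points $-1<x_0<x_1<\cdots<x_{2^N}<1$ with the following property. For $x=x_j$, equations \eqref{eq:chain} have exactly one solution with $\|X(v)\|_{\op}\leq1/4$, and it satisfies $(-1)^j\{X(v)^2[N-1]-g_{N-1}\}>0$.
\end{lemma}

\begin{proof}
Let $v,v'$ be two such solutions, with matrices $X,X'$. From $X^2-X'^2=X(X-X')+(X-X')X'$ we get $\|X^2-X'^2\|\leq\frac12\|X-X'\|=|v-v'|$. By \eqref{eq:chain} and symmetry, $|v-v'|^2\leq\frac12\|X^2-X'^2\|^2$. Hence $v=v'$.

For existence, let $\rho>0$ and $g_t=2\rho^{2^{t+1}}$. Define $v_N$ by extending \eqref{eq:chain} to $t=N-1$, and substitute $v_t=\rho^{2^t}w_t$. If $\max(a,a')>t$, then $2^a+2^{a'}\geq2^{t+1}+1$. So by \eqref{eq:square} the equations become
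\[
w_{t+1}=w_t^2-2+\rho f_t(w,\rho)\qquad(0\leq t\leq N-1)
\]
with polynomials $f_t$. Fix $w_0=-2\cos(j\pi/2^N)$. At $\rho=0$ these equations have the solution $w_t=2\cos(2^tj\pi/2^N)$ for $t\geq1$, so that $w_N=2(-1)^j$. Their Jacobian with respect to $(w_1,\ldots,w_N)$ is then triangular with unit diagonal. By the implicit function theorem the solution persists for small $\rho$, and $w_N$ keeps its sign. The corresponding $v$ tends to zero with $\rho$. One small $\rho$ therefore serves all $j=0,\ldots,2^N$, with $x_j=-2\rho\cos(j\pi/2^N)$.
\end{proof}

\subsection{A Convex Description}

We now replace the quadratic equations \eqref{eq:chain} by convex constraints and the single equation $y=x^2$. Call the cells $(i_t,k_t)$ and $(k_t,i_t)$ with $t\leq N-2$ \emph{marked}. Let $G$ have $g_t$ in these two cells and zeros in all unmarked cells. Let $M^\circ$ denote $M$ with its marked entries replaced by zero.

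The unknowns are $x$, $y$, $v$ and symmetric matrices $M_1,M_2,M_3,M_4,L$, where $M_a$ stands in for the power $X(v)^a$. The constraints are
\begin{gather}
M_1=X(v),\qquad v_0=x,\qquad v_{t+1}=M_2[t]-g_t\quad(0\leq t\leq N-2),\label{c:lin}\\
\begin{pmatrix}I&M_1&M_2\\M_1&M_2&M_3\\M_2&M_3&M_4\end{pmatrix}\succeq0,\label{c:hankel}\\
\frac1{16}\begin{pmatrix}I&M_1\\M_1&M_2\end{pmatrix}-\begin{pmatrix}M_2&M_3\\M_3&M_4\end{pmatrix}\succeq0,\label{c:local}\\
\begin{pmatrix}I&M_2^\circ\\M_2^\circ&L\end{pmatrix}\succeq0,\label{c:rest}\\
4y+2\tr(M_4-2GM_2+G^2)-2\tr L-\tr M_2\geq0,\label{c:trace}\\
M_2[N-1]-g_{N-1}\geq0.\label{c:out}
\end{gather}

\begin{lemma}\label{lem:force}
Constraints \eqref{c:lin}--\eqref{c:out} have a solution with $(x,y)=(x_j,x_j^2)$ if and only if $j$ is even.
\end{lemma}

\begin{proof}
By \eqref{c:lin}, $\|M_2-G\|^2=2(|v|^2-x^2)+\|M_2^\circ\|^2$. Since $\tr M_1^2=4|v|^2$, this gives
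\begin{equation}\label{eq:norm}
\tr M_1^2=4x^2+2\tr(M_2^2-2GM_2+G^2)-2\|M_2^\circ\|^2 .
\end{equation}

For even $j$, take $v$ from Lemma~\ref{lem:osc}, and put $M_a=X(v)^a$ and $L=(M_2^\circ)^2$. The matrices in \eqref{c:hankel} and \eqref{c:rest} are Gram matrices, and \eqref{c:local} follows from $\|X(v)\|_{\op}\leq1/4$. By \eqref{eq:norm}, equality holds in \eqref{c:trace}. Constraints \eqref{c:lin} and \eqref{c:out} hold by the choice of $v$.

Conversely, take any solution with $y=x^2$. Write the matrix in \eqref{c:hankel} as $(Z_0\ Z_1\ Z_2)^T(Z_0\ Z_1\ Z_2)$. Then
\[
M_2-M_1^2=(Z_1-Z_0M_1)^T(Z_1-Z_0M_1)\succeq0 .
\]
Let $\Delta=\|Z_1-Z_0M_1\|^2$ be the trace of this matrix. The upper left block of \eqref{c:local} gives $I/16\succeq M_2\succeq M_1^2$, so $\|M_1\|_{\op}\leq1/4$.

The two block matrices in \eqref{c:local} are the Gram matrices of $(Z_0\ Z_1)$ and $(Z_1\ Z_2)$. Multiplying \eqref{c:local} by $(-M_1\ \ I)$ on the left and by its transpose on the right, and taking the trace, we get $\|Z_2-Z_1M_1\|^2\leq\Delta/16$. Hence
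\[
\|Z_2-Z_0M_1^2\|\leq\|Z_2-Z_1M_1\|+\|(Z_1-Z_0M_1)M_1\|\leq\tfrac12\sqrt\Delta .
\]
The square of the left side equals $\tr(M_4-M_2^2)+\|M_2-M_1^2\|^2$. Therefore $\tr(M_4-M_2^2)\leq\Delta/4$.

By \eqref{c:rest}, $\tr L\geq\|M_2^\circ\|^2$. Combining this with \eqref{c:trace} and \eqref{eq:norm} yields
\[
\Delta=\tr M_2-\tr M_1^2\leq4(y-x^2)+2\tr(M_4-M_2^2)\leq\tfrac12\Delta .
\]
So $\Delta=0$ and $M_2=M_1^2$. Thus $v$ solves \eqref{eq:chain} with $\|X(v)\|_{\op}\leq1/4$. If $x=x_j$, it is the solution in Lemma~\ref{lem:osc}, and \eqref{c:out} forces $j$ to be even.
\end{proof}

\begin{proposition}\label{prop:system}
For every $m\geq2$ there is a matrix system of width $27m$, and of length bounded independently of $m$, with the following properties. It has scalar unknowns $x$ and $y$, which it confines to $(-1,1)$. For $0\leq j\leq2^{m^2}$, it has a solution with $(x,y)=(x_j,x_j^2)$ if and only if $j$ is even.
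\end{proposition}

\begin{proof}
For $\sigma\in(0,1]$, add $\sigma I$ to the left side of each of \eqref{c:hankel}--\eqref{c:out} and make the inequalities strict. Keep \eqref{c:lin}, and require $|x|,|y|<1$. For even $j$ the solution in Lemma~\ref{lem:force} remains one.

The solutions are bounded uniformly in $\sigma$. The diagonal blocks of the relaxed \eqref{c:local} bound $M_2$ and $M_4$ from above, so the relaxed \eqref{c:hankel} bounds $M_1,\ldots,M_4$. The relaxed \eqref{c:rest} and \eqref{c:trace} then bound $L$. If an odd $j$ admitted solutions for arbitrarily small $\sigma$, a limit point would contradict Lemma~\ref{lem:force}. Fix $\sigma$ small enough to exclude every odd $j$.

The inequalities, the symmetry of the unknowns and the definition of $M_2^\circ$ take a bounded number of constraints of types (i) and (ii). To express \eqref{c:lin} without $v$, let an unknown $Z$ agree with $M_2-G$ on the cells $(i_t,k_t)$, $t\leq N-2$, and vanish elsewhere. By two constraints of type (iii), move these cells to $(i_{t+1},j_{t+1})$ in an unknown $Z'$, and to $(j_{t+1},k_{t+1})$ in an unknown $Z''$. Then \eqref{c:lin} reads
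\[
M_1=x\,X(1,0,\ldots,0)+Z'+Z'^T+Z''+Z''^T .
\]
The first summand has four non-zero cells, so this is a constraint of type (i) with a bounded number of terms.
\end{proof}

\subsection{Number of Modes}

We conclude:

\begin{theorem}\label{thm:modes}
Let $\cH$ be a coloured graph which is not edge regular. There is $c>0$ such that, for all sufficiently large $p$, there are a coloured graph $\cG$ on $p$ vertices and an integer $k$ of each of the following kinds:
\begin{enumerate}[(a)]
\item $\cG$ is an extension of $\cH$, and $k\geq2^{cp^2}$;
\item $\cG$ is a plain extension of $\cH$, and $k\geq2^{cp^2/\log^2p}$;
\item $\cG$ is vertex regular (and need not extend $\cH$), and $k\geq2^{cp^2}$.
\end{enumerate}
In each case, for every $\delta>0$ the RCOR model of $\cG$ contains a distribution under which, with probability at least $1-\delta$, the likelihood has at least $k$ modes at every sample size $n\geq p$.
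\end{theorem}

\begin{proof}
Take $\Gamma$ and $\xi$ from Lemma~\ref{lem:parabola}, and add the equation $X_*=\Gamma(x,y)$ to the system in Proposition~\ref{prop:system}. For large $m$ the width remains $27m$, and the length is bounded in terms of $\cH$. Apply the corresponding part of Proposition~\ref{prop:sim}. For (c) we do this with the graph $\cH_0$ of Example~\ref{ex:h0}, so that all vertex classes of $\cG$ are atomic.

By \eqref{eq:sim} and Lemma~\ref{lem:parabola}, the values of $\xi(\Theta_{WW})$ on $\Lambda$ are exactly those $x$ for which $(x,x^2)$ occurs in a solution. They include $x_j$ if and only if $j$ is even. Proposition~\ref{prop:limit} now gives $2^{m^2-1}+1$ modes.

The graph has $O(m)$ vertices in cases (a) and (c), and $O(m\log m)$ in case (b). Given $p$, we may thus take $m$ of order $p$, or $p/\log p$, respectively. To reach exactly $p$ vertices, add to $Q$ atomic vertices joined to all others by atomic edges. This does not change $\Lambda$.
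\end{proof}

Together with Proposition~\ref{prop:upper}, the theorem shows that the largest possible number of modes is $2^{\Theta(p^2)}$ in each of three families: all RCOR models, the vertex regular RCOR models, and the edge regular models with one additional equality.

\section{Model Selection}

\subsection{Computing the Deviance}\label{sec:dev}

Let $D^*(\cG,S)$ be the minimum of $D(S,K)$ over $K\in\Rp(\cG)$. Then $nD^*(\cG,S)$ is the deviance against the saturated model, which is the statistic used to accept or reject models in \citet{gehrmann}. For edge regular colourings it is the value of a convex problem.

\begin{theorem}\label{thm:hard}
Fix a coloured graph $\cH$ which is not edge regular, and a positive integer $r$. Given a plain extension $\cG$ of $\cH$ on $p$ vertices, a rational $S\in\Sp$ and an integer $b\geq1$, it is NP-hard to distinguish $D^*(\cG,S)\leq b$ from $D^*(\cG,S)>p^rb$.
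\end{theorem}

\begin{proof}
We reduce from 3-SAT. Below, ``polynomial'' refers to the size of the formula. For a formula in $m$ variables put $a_i=3^{i-m-1}$ and $\sigma=9^{-m}/16$. Consider the constraints
\begin{gather*}
0<s_i<1,\qquad w_{ij}>0,\qquad w_{ij}>s_i+s_j-1\quad(j<i),\qquad|y|<1,\\
x=\sum_ia_is_i,\qquad y+\sigma>\sum_ia_i^2s_i+2\sum_{j<i}a_ia_jw_{ij}.
\end{gather*}
Require also that the literals of each clause, read as $s_i$ or $1-s_i$, sum to more than $3/4$. Note that $0<x<1/2$.

If the formula is satisfiable, choose $s_i\in\{\sigma,1-\sigma\}$ according to a satisfying assignment and put $w_{ij}=s_is_j$. This gives a solution with $y=x^2$.

In any solution,
\[
w_{ij}-s_is_j>-\min\{s_is_j,(1-s_i)(1-s_j)\}\geq-s_i(1-s_i),
\]
because the minimum is at most the average with weights $1-s_i$ and $s_i$. Since $a_i-2\sum_{j<i}a_j=3^{-m}$, it follows that $y+\sigma-x^2>9^{-m}\sum_is_i(1-s_i)$. If the formula is unsatisfiable, some $s_i$ lies in $[1/4,3/4]$, as otherwise rounding would satisfy every clause. In that case
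\begin{equation}\label{eq:gap}
y-x^2>2\sigma\quad\text{in every solution.}
\end{equation}

Collect the variables in one unknown vector and the slacks in one diagonal positive definite unknown, and add $X_*=\Gamma(x,y)$. This matrix system has bounded length, polynomial width and no constraint of type (iii). The proof of Proposition~\ref{prop:sim} constructs from it, in polynomial time, a plain extension $\cG$ and a rational $U$. We take $S=\Psi_\varepsilon^{-T}\Psi_\varepsilon^{-1}$, with $\varepsilon\leq1$ to be chosen.

Suppose that the formula is satisfiable. Take the solution above, with $z=1$ and with integers of polynomial size on the diagonals of the registers. The resulting $\Theta\in\Lambda$ has polynomially bounded entries, with a common denominator of polynomial bit length. So $\tr\Theta$ and $-\log\det\Theta$ are polynomially bounded from above. By \eqref{eq:lift}, $D^*(\cG,S)\leq D(I,\Theta\oplus I)\leq b$, for a fixed polynomial $b$ which does not depend on $\varepsilon$.

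Suppose that the formula is unsatisfiable, but that some $K=\Psi_\varepsilon\tilde K\Psi_\varepsilon^T\in\Rp(\cG)$ has $D(I,\tilde K)\leq b'=p^rb$. By \eqref{eq:eig}, the eigenvalues of $\tilde K$ lie between $\lambda_0=e^{-b'-1}$ and $2b'+2$. By \eqref{eq:blocks}, the block diagonal matrix $\Theta=\tilde K_{FF}$ satisfies the linear equations $(U\Theta U^T)_{\alpha\beta}=0$ in the definition of $\Lambda$ up to errors of size $\varepsilon2^{\mathrm{poly}}$. Their coefficients are rationals of polynomial bit length. Cramer's rule, applied to a maximal independent subsystem, thus gives a symmetric block diagonal exact solution $\Theta'$ with $\|\Theta-\Theta'\|\leq\varepsilon2^{\mathrm{poly}}$.

Choose $\varepsilon=2^{-\mathrm{poly}}$ so that this bound is less than $\lambda_0\min\{1/2,\gamma\sigma/4\}$. Then $\Theta'$ is positive definite, so its registers hold a positive multiple of a solution of the system, and $\Theta'_{WW}=z\Gamma(x,y)$. By \eqref{eq:gap} and Lemma~\ref{lem:parabola}, $|c_e(\Theta')-c_f(\Theta')|\geq2\gamma\sigma$. On the other hand $c_e(\Theta)=c_f(\Theta)$. On the convex set of matrices with eigenvalues at least $\lambda_0/2$, each scaled entry is Lipschitz with constant $4/\lambda_0$. Hence $|c_e(\Theta')-c_f(\Theta')|<2\gamma\sigma$, a contradiction.

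Finally, $S$ has polynomial bit length, so the reduction takes polynomial time.
\end{proof}

\subsection{Maximality of the Edge Regular Class}

The meet of two coloured graphs on the same vertices is the largest coloured graph obtainable from both by merging colour classes and dropping edge classes. Say that a class of coloured graphs, on arbitrary finite vertex sets, is \emph{closed} if
\begin{enumerate}[(i)]
\item it contains all uncoloured graphs;
\item it is stable under meets;
\item it is stable under adding an unrestricted variable, that is, an atomic vertex joined to all others by atomic edges.
\end{enumerate}
The edge regular colourings clearly satisfy (i) and (iii), and they satisfy (ii) by \citet[Proposition~5.1]{gehrmann}.

\begin{corollary}\label{cor:max}
For a closed class of coloured graphs, exactly one of the following holds.
\begin{enumerate}[(a)]
\item All its members are edge regular, and all their RCOR likelihoods are unimodal.
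\item For some $c>0$ and all large $p$, it has a member on $p$ vertices whose RCOR likelihood has at least $2^{cp^2/\log^2p}$ modes for some $S\in\Sp$. Moreover, approximating $D^*$ within any fixed power of $p$ is NP-hard on the class.
\end{enumerate}
\end{corollary}

\begin{proof}
If all members are edge regular, (a) holds by Proposition~\ref{prop:upper}. Otherwise let $\cH$ be a member which is not, and let $\cG$ be a plain extension of $\cH$. Add the new vertices of $\cG$ to $\cH$ by (iii). The meet of the result with the uncoloured graph underlying $\cG$ is $\cG$. So the class contains every plain extension of $\cH$, and Theorems~\ref{thm:modes}(b) and~\ref{thm:hard} apply.
\end{proof}

\section{Discussion}

Being a lattice does not make a class of RCOR models easy to search. Four of the five model classes in \citet{gehrmann} consist of RCON models and have unimodal likelihoods. The fifth, the vertex regular RCOR models, attains the largest possible order of the number of modes. It also contains the plain extensions of $\cH_0$, for which the deviance of a single model is NP-hard to approximate.

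Our statements concern extensions of a colouring, and this cannot be avoided, because an individual colouring may be harmless without being edge regular. For example, take two disjoint edges of the same colour on four atomic vertices. Let $\tanh\zeta$ be the common correlation, and $\tanh z_1$ and $\tanh z_2$ the two sample correlations. Minimising $D$ over the four scales leaves $2\sum_i\log\cosh(\zeta-z_i)$ plus a constant, which is strictly convex in $\zeta$. Theorem~\ref{thm:modes}(b) shows that adding uncoloured vertices and edges suffices to destroy this unimodality.

Some limitations should be noted. The results are worst case statements, the constants are small, and the covariance matrices we construct are very ill-conditioned. The modes are local maxima, and we do not claim that many of them are global. Finally, for an uncoloured graph with one equality our lower and upper bounds differ by a factor of order $\log^2p$ in the exponent. The loss comes only from the permutation of cells in Proposition~\ref{prop:sim}(b), and we do not know whether it is necessary.

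\end{document}
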